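# CertEst: Finite-Sample Valid and Efficient Inference for Quantile-Based Distributional Measures Using Model Predictions

Claude

*Autonomous unpublished manuscript*

## Abstract

Model predictions can reduce the number of expensive labels needed to estimate tail risks, population segments and other quantile-based distributional measures. The QuEst framework of Deng et al. (2025) justifies this with a central limit theorem. Its intervals have no coverage guarantee at any fixed sample size, and its variance is in general not the smallest possible. We present CertEst, which removes both limitations at once. Our main theorem writes the estimation error as a Gaussian term plus a remainder bounded by an explicit statistic. The resulting confidence regions are valid at every sample size and for every joint law of labels and predictions. A known bound is needed only on a tail that the measure weights. Under standard regularity conditions, the regions converge to the semiparametrically efficient Wald ellipsoid, and no valid procedure has a smaller limiting volume. A multi-stage extension comes within $O_p(\log^3 n/n)$ of the efficient width.

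## 1 Introduction

Many studies have a few trusted labels and a large supply of cheap model predictions. Prediction-powered inference combines the two without assuming that the model is accurate (Angelopoulos et al., 2023a,b). Deng et al. (2025) extended this approach to quantile-based distributional measures (QBDMs), such as the Conditional Value at Risk (CVaR). Their main theorem states that the QuEst estimator is asymptotically normal, with a variance that can be tuned through a scalar $\lambda$.

That theorem leaves two gaps. First, tail measures matter most when bad outcomes are rare, and this is where normal approximations fail. The worst-case coverage of QuEst for CVaR is zero at every sample size. Second, a scalar multiple of the imputed measure need not extract all the information in the predictions, and the resulting variance ratio is unbounded. Each gap has known remedies, but they conflict. Efficient estimators come with asymptotic intervals, while concentration bounds give up the efficient width.

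We introduce **CertEst** (**Cert**ified **Est**imation), which closes both gaps with one procedure. Our contributions are:

- A finite-sample replacement for the QuEst central limit theorem, with an error bound computed from the data and no regularity conditions (Theorem 1).
- Confidence regions for any finite collection of QBDMs that are always valid and asymptotically attain both the efficient covariance and the exact Gaussian quantile (Theorem 2), with a matching lower bound (Theorem 3).
- A multi-stage version in which learning from the predictions and certifying coverage together cost $O_p(\log^3 n/n)$ in width (Theorem 4).

Proofs are in the appendix.

## 2 Background and Related Work

**Definition 1 (QBDM).** For a CDF $F$, let $F^{-1}(p)=\inf\{x:F(x)\ge p\}$ and

$$Q_\psi(F)=\int_0^1\psi_0(p)F^{-1}(p)\,dp+\sum_j c_jF^{-1}(\beta_j).$$

Here $\psi_0$ is a bounded Borel function on $[0,1]$, and the sum runs over finitely many *atoms* $\beta_j\in(0,1)$ with weights $c_j\in\mathbb R$.

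Signed weights are allowed, so contrasts such as the interquartile range are included.

| Measure | Weight | What CertEst must know about the metric |
|---|---|---|
| Mean | $\psi_0=1$ | Its range, or a moment bound |
| $\beta$-VaR | One atom at $\beta$ | Nothing |
| $\beta$-CVaR | $\psi_0=\mathbf 1_{[\beta,1]}/(1-\beta)$ | An upper bound, or a moment bound |
| Interval VaR, $0<\beta_1<\beta_2<1$ | $\psi_0=\mathbf 1_{[\beta_1,\beta_2]}/(\beta_2-\beta_1)$ | Nothing |

**Efficient but asymptotic.** The optimal control variate is a conditional mean of the influence function, an idea going back to Robins et al. (1994). Ji et al. (2025) and Xu et al. (2025) develop it for prediction-powered and semi-supervised inference. Chakrabortty et al. (2022) treat quantiles, Wen et al. (2025) distribution functions, and van der Laan and van der Laan (2026) calibrated predictions. The form of our point estimator and the efficiency bound come from this literature.

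**Finite-sample but conservative.** Angelopoulos et al. (2023a) and Einbinder et al. (2024) combine predictions with concentration bounds. Without predictions, Snell et al. (2023) bound QBDMs through confidence bands for $F$, and Shi et al. (2026) bound the empirical QBDM of a finite test sample. These works do not establish the efficient Gaussian width.

**Finite-sample with Gaussian width.** For one quantile without predictions, the classical order-statistic interval has both properties. Romano and Wolf (2000) obtained both for a bounded mean. Later constructions include Austern and Mackey (2022), the Gaffke interval analyzed by Ming et al. (2026), and the betting interval of Martinez-Taboada and Ramdas (2026). Derumigny et al. (2025) treat means and linear regression under moment restrictions. Ramdas and Martinez-Taboada (2026) treat unbounded and vector means.

This last group is closest to our work, and from it we take the principle of paying explicitly for the Gaussian approximation. A general QBDM poses further problems. It is nonlinear, its influence function depends on the unknown law, and at some laws it has no influence function. To our knowledge, finite-sample validity with efficient width has not been shown for this class, with or without predictions.

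## 3 CertEst for Quantile-Based Distributional Measures

### 3.1 Setup

Let $Z=M(X,Y)$ be the metric of interest, with CDF $F$. The target is $\theta=Q_\psi(F)$. Let $W\in[0,1]^d$ be any fixed summary of the input and the model's predictions. In the setting of QuEst, $W$ is the imputed metric $M(X,\widetilde Y)$, sent into $[0,1]$ by a fixed strictly increasing map.

We observe $n$ i.i.d. pairs $(Z_i,W_i)\sim P$ and, independently, $N$ i.i.d. copies $W_i^u$ of $W$. The empirical CDF of the $Z_i$ is $F_n$.

The metric lies in a known closed interval $\mathcal Z$, possibly all of $\mathbb R$. If $\mathcal Z$ is unbounded above, we require $\psi_0$ to vanish on a neighborhood of $1$. If it is unbounded below, we require the same at $0$. Corollary 2 relaxes this requirement.

We treat $k\ge1$ measures at once, each with its own metric and weight. Formulas are written for one coordinate. Targets, estimators and influence values are stacked into vectors, and the scalar error terms are summed over coordinates. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm and $\mathbb B$ for the unit ball. For $G\sim\mathcal N(0,I_k)$, define $\chi_\alpha$ by $\mathbb P(|G|>\chi_\alpha)=\alpha$. When $k=1$, $\chi_\alpha=z_{1-\alpha/2}$.

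### 3.2 Methods

Fix a bounded measurable *control variate* $h:[0,1]^d\to\mathbb R^k$, a real *slope* $a_j$ for each atom, and a number $L\ge2$. Validity will hold for every such choice. The estimator is

$$\hat\theta=Q_\psi(F_n)-\frac1n\sum_{i=1}^nh(W_i)+\frac1N\sum_{i=1}^Nh(W_i^u).$$

Let $R_i$ be the rank of $Z_i$, with ties broken at random, and let $s_j=\lceil n\beta_j\rceil$. The empirical influence values are

$$\hat\phi_i=\int_{\mathcal Z}\psi_0(F_n(x))\big(F_n(x)-\mathbf 1\{Z_i\le x\}\big)dx+\sum_jc_ja_j\Big(\frac{s_j}n-\mathbf 1\{R_i\le s_j\}\Big).\tag{1}$$

Using empirical covariances with divisors $n$ and $N$, put

$$\hat V=\tfrac1n\widehat{\operatorname{Cov}}\big(\hat\phi_i-h(W_i)\big)+\tfrac1N\widehat{\operatorname{Cov}}\big(h(W^u_i)\big).$$

The key observation is that the nonlinearity of $Q_\psi$ near the unknown $F$ can be bounded from the sample. Writing $\operatorname{osc}$ for supremum minus infimum, define

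$$\omega(F,\epsilon)=\int_{\mathcal Z}\operatorname{osc}\big\{\psi_0(p):p\in[0,1],\ |p-F(x)|\le\epsilon\big\}\,dx.$$

Set $\epsilon=\sqrt{L/(2n)}$ and $A=\sum_j|c_ja_j|$. Extend the order statistics by $Z_{(0)}=\inf\mathcal Z$ and $Z_{(n+1)}=\sup\mathcal Z$. Let

$$\hat e=\omega(F_n,\epsilon)+A\sqrt{2\epsilon},\qquad \hat B=\int_{\mathcal Z}|\psi_0(F_n(x))|\,dx+\omega(F_n,\epsilon)+A,$$

$$\hat q=\sum_j|c_j|\max_{\substack{0\le i\le n\\|i/n-\beta_j|\le\epsilon}}\ \max_{l\in\{i,i+1\}}\big|Z_{(l)}-Z_{(s_j)}-a_j(i/n-\beta_j)\big|.$$

These control, respectively, the error in the influence values, their range, and the nonlinearity near the atoms. After sorting, all of them are finite sums. The *certificate*, which may be infinite, is

$$\hat\Delta=\hat q+4\hat e\sqrt{\frac{kL}n}+kL(27+6\log n)\Big(\frac{\hat B}n+\frac{2\|h\|_\infty}{n\wedge N}\Big).\tag{2}$$

**Theorem 1 (Finite-sample Gaussian approximation).** *Let $\delta=(2k+8)e^{-L}$. For every $n,N\ge1$ and every law $P$, there is $G\sim\mathcal N(0,I_k)$, on an enlarged probability space, such that*

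$$\mathbb P\Big(\big|\hat\theta-\theta-\hat V^{1/2}G\big|\le\hat\Delta\Big)\ge1-\delta.$$

A union bound with the event $\{|G|>\chi_{\alpha-\delta}\}$ gives a confidence region.

**Corollary 1.** *If $\delta<\alpha<1$, then for every $n$, $N$ and $P$ the region*

$$\mathcal C=\hat\theta+\chi_{\alpha-\delta}\hat V^{1/2}\mathbb B+\hat\Delta\,\mathbb B$$

*contains $\theta$ with probability at least $1-\alpha$.*

For $k=1$ this is the interval $\hat\theta\pm\big(z_{1-(\alpha-\delta)/2}\hat V^{1/2}+\hat\Delta\big)$.

#### 3.2.1 Selecting the optimal $h$

The following conditions are used for efficiency only.

- **(R1)** $\psi_0$ is continuous at $F(x)$ for Lebesgue-almost every $x\in\mathcal Z$.
- **(R2)** $F^{-1}$ has a Hölder continuous derivative near each atom. We write $a_j^*=(F^{-1})'(\beta_j)$.

Condition (R1) is the hypothesis on the weight in van der Vaart (1998, Theorem 22.3), on which the QuEst theorem rests. Condition (R2) holds if $F$ has a positive Hölder continuous density near each quantile $F^{-1}(\beta_j)$. The influence function is

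$$\phi(z)=\int_{\mathcal Z}\psi_0(F(x))\big(F(x)-\mathbf 1\{z\le x\}\big)dx+\sum_jc_ja_j^*\big(\beta_j-\mathbf 1\{z\le F^{-1}(\beta_j)\}\big).$$

Let $\mu(W)=\mathbb E[\phi(Z)\mid W]$ and, for $r\ge0$,

$$V_*(r)=\operatorname{Cov}(\phi)-\frac{\operatorname{Cov}(\mu)}{1+r}.$$

Since $\operatorname{Cov}(\phi,h)=\operatorname{Cov}(\mu,h)$, completing the square gives

$$\operatorname{Cov}(\phi-h)+r\operatorname{Cov}(h)=V_*(r)+(1+r)\operatorname{Cov}\Big(h-\frac\mu{1+r}\Big).\tag{3}$$

The left side is the asymptotic covariance of $\hat\theta$ when $n/N\to r$, so the best control variate is $\mu/(1+r)$.

We learn it from a pilot of $m$ labeled pairs, with empirical CDF $F_m$. Put $\eta=m^{-1/4}$.

1. Set $a_j=\{F_m^{-1}(\beta_j+\eta)-F_m^{-1}(\beta_j-\eta)\}/(2\eta)$, or $a_j=0$ if either level falls outside $(0,1)$.
2. Compute the values (1) on the pilot. Partition $[0,1]^d$ into $\lfloor m^{1/(2d)}\rfloor^d$ equal cubes. On each cube, let $\hat\mu$ be the average of the $\hat\phi_i$ whose $W_i$ lie in it, or zero if there are none. Set $h=\frac N{n+N}\hat\mu$.
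3. With $L_0=\log((4k+16)/\alpha)$, set $L=\max\{L_0,\min(\log m,1/\omega(F_m,\eta))\}$.
4. Form $\mathcal C$ from the other $n-m$ labeled pairs and all the unlabeled data.

Step 3 lets $\delta$ vanish only as fast as the observed smoothness permits. This is why no rate is needed in (R1).

**Theorem 2 (Validity and efficiency).**

*(a) For all $1\le m<n$, all $N$ and all $P$, $\mathbb P(\theta\in\mathcal C)\ge1-\alpha$.*

*Now fix $P$ and let $m\to\infty$, $m/n\to0$ and $n/N\to r\in[0,\infty)$.*

*(b) If there are no atoms, $\operatorname{diam}\mathcal C=O_p(n^{-1/2})$, with no condition on $P$.*

*(c) Under (R1) and (R2), $\sqrt n(\hat\theta-\theta)\to_D\mathcal N(0,V_*(r))$, and in probability*

$$n\hat V\to V_*(r),\qquad\sqrt n\,\hat\Delta\to0,\qquad\delta\to0.$$

*Hence $\sqrt n(\mathcal C-\hat\theta)\to\chi_\alpha V_*(r)^{1/2}\mathbb B$ in probability, in Hausdorff distance.*

Nothing is assumed about the law of $W$ or about how $Z$ depends on $W$. A moment bound can also replace a range bound.

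**Corollary 2 (Unbounded tails).** *Consider one measure without atoms, with $\psi_0$ constant near $0$ and near $1$, such as the mean or CVaR. Suppose $\mathbb E|Z|^\nu\le K$ for known $K$ and $\nu>2$. Clip the pilot to $[-m^{1/8},m^{1/8}]$ and the other labels to $[-n^{1/\nu},n^{1/\nu}]$, using these intervals as $\mathcal Z$. Add $K\|\psi_0\|_\infty n^{1/\nu-1}$ to $\hat\Delta$. Then Theorem 2 holds for the unclipped target, over all laws satisfying the moment bound.*

### 3.3 Multidimensional Optimality

By Theorem 2(c), $n^{k/2}\operatorname{vol}(\mathcal C)$ converges in probability to

$$v_*=\chi_\alpha^k\sqrt{\det V_*(r)}\,\operatorname{vol}(\mathbb B).$$

For $k=1$ this is $2z_{1-\alpha/2}\sqrt{V_*(r)}$. A local argument in the style of Le Cam shows that no valid region of any shape has a smaller limit.

**Theorem 3.** *Let $\mathcal C_n'$ be jointly measurable, possibly randomized regions based on the same data, with coverage at least $1-\alpha$ under every law. Let $n/N\to r$, and let $P$ satisfy (R1), (R2) and $V_*(r)\succ0$. If $\mathbb P(n^{k/2}\operatorname{vol}(\mathcal C'_n)\le v)\to1$ under $P$, then $v\ge v_*$.*

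## 4 Examples

**Rare failures.** Take $\beta$-CVaR with $Z\sim\text{Bernoulli}(\pi)$ and $0<\pi<1-\beta$. With probability $(1-\pi)^n$ every label is zero. QuEst then selects $\hat\lambda=0$ and reports the interval $\{0\}$, which misses $\theta=\pi/(1-\beta)$. Its coverage therefore tends to $0$ as $\pi\to0$, for each $n$. CertEst keeps coverage $1-\alpha$.

**Discrete scores.** In the same model with $\pi=1-\beta$, the estimate $Q_\psi(F_n)=\min\{1,\bar Z/(1-\beta)\}$ has a non-normal limit. Stigler (1973) described this phenomenon for trimmed means. Condition (R1) fails here, but Theorem 2(a,b) still gives a valid interval of width $O_p(n^{-1/2})$.

**Miscalibrated predictions.** The QuEst variance $\rho_\psi^2$ is the left side of (3), with $h$ equal to $\lambda$ times the influence function of the imputed measure. Its finite-basis extension, QuEst-Opt, uses the influence function of another weight. By (3), both variances are at least $V_*(r)$, with equality only if $h-\mu/(1+r)$ is constant.

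For instance, take the mean, with $Z$ uniform on $[0,1]$ and imputed value $Z^2$. The squared correlation is $15/16$ and $\mu=\phi$. Thus

$$\frac{\min_\lambda\rho_\psi^2}{V_*(r)}=1+\frac1{16r},$$

which is unbounded as unlabeled data become abundant.

## 5 Extension: Reducing the Cost of the Pilot

A small pilot learns $h$ poorly, and a large one wastes labels. Because Theorem 1 supplies an exactly Gaussian variable, we can instead learn in stages and add the Gaussians. This adapts the inverse-normal combination of Lehmacher and Wassmer (1999) and the stabilized weights of Luedtke and van der Laan (2016).

### 5.1 Method

Assume there are no atoms and $N\ge n\ge4$. Put $J=\lfloor\frac12\log_2n\rfloor$. Cut the labeled sample into consecutive blocks $0,\dots,J$, with block $j$ ending at index $\lfloor2^{j-J}n\rfloor$. Cut the unlabeled sample in the same way.

For $j=1,\dots,J$, fit $\hat\mu_j$ as in Step 2 on all earlier labeled blocks. Compute $(\hat\theta_j,\hat V_j,\hat\Delta_j)$ on the $j$th labeled and unlabeled blocks, using

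$$h_j=\tfrac N{n+N}\hat\mu_j,\qquad L=\log\big((4k+16)J\sqrt n/\alpha\big).$$

Let $\pi_j=2^{j-1-J}$, $w_j=(\pi_j/\sum_{l=1}^J\pi_l)^{1/2}$, $\Omega_j=w_j\hat V_j^{-1/2}$ and $\hat S=(\sum_j\Omega_j)^{-1}$. Report

$$\hat\theta^+=\hat S\sum_j\Omega_j\hat\theta_j,\qquad
\mathcal C^+=\hat\theta^++\chi_{\alpha-\alpha/(2\sqrt n)}\,\hat S\,\mathbb B+\Big(\sum_j\|\hat S\Omega_j\|\hat\Delta_j\Big)\mathbb B.$$

If some $\hat V_j$ is singular, report $\mathbb R^k$.

### 5.2 Guarantees

Let $\mathcal A(m)$ be the squared $L^2(P)$ distance from $\mu$ to its cube-wise averages on the partition of Step 2.

**Theorem 4.** *The region $\mathcal C^+$ has coverage at least $1-\alpha$ for every $N\ge n\ge4$ and every $P$. Suppose further that $n/N\to r$, $V_*(r)\succ0$, $\omega(F,\epsilon)=O(\epsilon)$ and $\mathcal A(m)=O(m^{-1/2})$. Then the Hausdorff distance between $\mathcal C^+-\hat\theta^+$ and $\chi_\alpha\{V_*(n/N)/n\}^{1/2}\mathbb B$ is $O_p(\log^3n/n)$.*

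The condition on $\omega$ holds for every $F$ when $\psi_0$ is Lipschitz. For CVaR and Interval VaR, it holds when $F^{-1}$ is Lipschitz near the jumps of $\psi_0$. The condition on $\mathcal A$ holds if $W$ takes finitely many values. For $d=1$ it also holds if $\mu$ is $\frac12$-Hölder, or if $\mu$ has bounded variation and $W$ has a bounded density.

Some additive term of order $1/n$ is unavoidable in general.

**Proposition 1.** *Consider $\beta$-CVaR. Let $Z\in[0,z_0]$ under $P$, and let $z>z_0$ and $0<\tau\le1-\beta$. Suppose an interval has coverage $1-\alpha$ over all laws with $Z\in[0,z]$. Then, for every $N$, its length is at least $\tau(z-z_0)/(n(1-\beta))$ with $P$-probability at least $1-2\alpha-\tau$.*

This holds even for perfect predictions, where $V_*(n/N)/n=\operatorname{Var}(\phi)/(n+N)$ can be arbitrarily small. It is a worst-case statement, and we do not claim that the remainder in Theorem 4 is sharp at each fixed law. Letting $z\to\infty$ shows that some knowledge of a weighted tail is necessary, as Bahadur and Savage (1956) showed for the mean.

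## 6 Conclusion

For quantile-based distributional measures, finite-sample coverage costs nothing to first order, even against the efficient use of model predictions. Our results are theoretical and we report no experiments. The constants in (2) are conservative, and with only hundreds or thousands of labels the certificate will dominate the Gaussian term. Reducing these constants, perhaps through betting or Gaffke-type calibration, is the main practical problem left open.

## Appendix A: Additional Theory Results

We use the following published results. Here $\mathcal W_p$ is the $p$-Wasserstein distance and $\|\cdot\|_F$ is the Frobenius norm.

- **(T1)** An empirical CDF of $n$ i.i.d. points is within $\sqrt{L/(2n)}$ of the true CDF in supremum norm, except with probability $2e^{-L}$ (Massart, 1990).
- **(T2)** Let $Y_1,\dots,Y_n$ be independent and centered in a Hilbert space, with $\|Y_i\|\le c$ and $\sum\mathbb E\|Y_i\|^2\le v$. Each of the bounds $\|\sum Y_i\|\le c\sqrt{2nL}$ and $\|\sum Y_i\|\le\sqrt{2vL}+2cL/3$ fails with probability at most $2e^{-L}$ (Pinelis, 1994, Theorems 3.5 and 3.4).
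- **(T3)** For real matrices of the same shape, $\|(\mathbf X^\top\mathbf X)^{1/2}-(\mathbf Y^\top\mathbf Y)^{1/2}\|_F\le\sqrt2\|\mathbf X-\mathbf Y\|_F$ (Araki and Yamagami, 1981).
- **(T4)** For $\zeta\sim\mathcal N(0,1)$ and $p\ge2$, the probabilists' Hermite polynomials satisfy $\|H_l(\zeta)\|_p\le p^{l/2}\sqrt{l!}$ (hypercontractivity; Janson, 1997, Chapter 5).
- **(T5)** Let $p>1$, and let $f_0,f_1$ be positive densities with finite $p$th moments. If $f_1-f_0=-\operatorname{div}\mathbf v$ in distributions, then $\mathcal W_p(f_0,f_1)^p\le\int|\mathbf v|^p(f_0\wedge f_1)^{1-p}$. This is Ambrosio et al. (2008, Theorem 8.3.1), applied to $f_s=(1-s)f_0+sf_1$ with velocity $\mathbf v/f_s$, as in Peyre (2018).

### A.1 Linearization of $Q_\psi(F_n)$

Realize the tie-breaking with independent uniforms $\xi_i$, and set $U_i=F(Z_i-)+\xi_i\{F(Z_i)-F(Z_i-)\}$. The $U_i$ are i.i.d. uniform. Almost surely $Z_i=F^{-1}(U_i)$ and $U_i$ has rank $R_i$. If $\Gamma_n$ is their empirical CDF, then $F_n=\Gamma_n\circ F$. Define

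$$\phi_a(u)=\int_{\mathcal Z}\psi_0(F(x))\big(F(x)-\mathbf 1\{u\le F(x)\}\big)dx+\sum_jc_ja_j\big(\beta_j-\mathbf 1\{u\le\beta_j\}\big).$$

For every $F$ and every choice of slopes, $\phi_a(U)$ is centered and bounded by $B=\int_{\mathcal Z}|\psi_0(F)|+A<\infty$. Under (R2), $\phi_{a^*}(U)=\phi(Z)$. Write $\bar\phi_a=\frac1n\sum\phi_a(U_i)$, and let $\|\cdot\|_n$ denote the root mean square over the sample.

**Lemma 1.** *Let $\epsilon\ge1/n$ and let the slopes be arbitrary. If $\sup_p|\Gamma_n(p)-p|\le\epsilon$ in each coordinate, then*

$$B\le\hat B,\qquad|Q_\psi(F_n)-\theta-\bar\phi_a|\le\hat q+\epsilon\hat e,\qquad\|\hat\phi-(\phi_a-\bar\phi_a)\|_n\le\hat e.$$

*Proof.* By the triangle inequality it suffices to treat one coordinate. Since $\|F_n-F\|_\infty\le\epsilon$,

$$\int_{\mathcal Z}|\psi_0(F)-\psi_0(F_n)|\le\omega(F_n,\epsilon).\tag{4}$$

This gives the first claim.

For any CDF $F'$ on $\mathcal Z$, we have $F'^{-1}(p)-F^{-1}(p)=\int_{\mathcal Z}(\mathbf 1\{F'(x)<p\}-\mathbf 1\{F(x)<p\})dx$. By Fubini's theorem,

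$$\int_0^1\psi_0\,(F'^{-1}-F^{-1})=\int_{\mathcal Z}\int_{F'(x)}^{F(x)}\psi_0(p)\,dp\,dx.\tag{5}$$

For $F'=F_n$, this differs from $\int_{\mathcal Z}\psi_0(F)(F-F_n)$ by at most $\epsilon\,\omega(F_n,\epsilon)$.

For an atom, put $K_j=n\Gamma_n(\beta_j)$. Then $|K_j/n-\beta_j|\le\epsilon$ and $Z_{(K_j)}\le F^{-1}(\beta_j)\le Z_{(K_j+1)}$. Hence

$$\big|Z_{(s_j)}-F^{-1}(\beta_j)-a_j(\beta_j-K_j/n)\big|$$

is at most the $j$th maximum in $\hat q$. Since $F_n^{-1}(\beta_j)=Z_{(s_j)}$, the second claim follows.

Finally,

$$\phi_a(U_i)-\bar\phi_a=\int_{\mathcal Z}\psi_0(F(x))\big(F_n(x)-\mathbf 1\{Z_i\le x\}\big)dx+\sum_jc_ja_j\Big(\frac{K_j}n-\mathbf 1\{R_i\le K_j\}\Big).$$

Compare this with (1). The integrals differ by at most (4). The $j$th indicators differ at $|K_j-s_j|\le n\epsilon+1\le2n\epsilon$ indices, and centering does not increase $\|\cdot\|_n$. This proves the third claim. ∎

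### A.2 A Gaussian Coupling with Explicit Constants

The next lemma uses Lindeberg swapping in Wasserstein distance (Zhai, 2018; Fang et al., 2026) and Hermite expansions (Bonis, 2020). We prove it because we need numerical constants that do not involve the smallest eigenvalue of the covariance.

**Lemma 2.** *Let $D_i$ be finitely many independent centered vectors in $\mathbb R^k$ with $|D_i|\le b$, where $b>0$. Let $V=\sum\operatorname{Cov}(D_i)$. For $p\ge2$,*

$$\mathcal W_p\Big(\sum D_i,\ \mathcal N(0,V)\Big)\le2pb\Big\{2\sqrt k+\log\det\Big(I+\frac V{4pb^2}\Big)\Big\}.$$

*Proof.* **One swap.** Let $\Sigma\succeq4pb^2I$ and let $\gamma$ be the $\mathcal N(0,\Sigma)$ density. Let $D$ be one summand, with covariance $C$, and let $Y\sim\mathcal N(0,C)$. Put $\sigma_y=|\Sigma^{-1/2}y|$. Then $p\sigma_D^2\le1/4$ and

$$t:=\operatorname{tr}(\Sigma^{-1}C)=\mathbb E\sigma_D^2=\mathbb E\sigma_Y^2\le\frac1{4p}\le\frac18.$$

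Consider $f_1(x)=\mathbb E\gamma(x-D)$ and $f_0(x)=\mathbb E\gamma(x-Y)$. We have $\gamma(x-y)/\gamma(x)=\exp(y^\top\Sigma^{-1}x-\sigma_y^2/2)$. Jensen's inequality therefore gives $f_0\wedge f_1\ge e^{-t/2}\gamma$.

Use the identity $(-y\cdot\nabla)^l\gamma=\sigma_y^lH_l(y^\top\Sigma^{-1}x/\sigma_y)\gamma$. It shows that the terms of order at least three in the Taylor series of $\gamma(x-y)$ sum to $-\operatorname{div}\mathbf v_y$, where

$$\mathbf v_y(x)=y\,\gamma(x)\sum_{l\ge2}\frac{\sigma_y^lH_l(y^\top\Sigma^{-1}x/\sigma_y)}{(l+1)!}.$$

By (T4),

$$\|\mathbf v_y/\gamma\|_{L^p(\gamma)}\le|y|\sum_{l\ge2}\frac{(p\sigma_y^2)^{l/2}}{(l+1)\sqrt{l!}}.\tag{6}$$

For $y=D$, the expectation of the right side is at most $bpt\sum_{l\ge2}2^{2-l}/(3\sqrt2)=\frac{\sqrt2}3bpt$.

For $y=Y$, note that a centered Gaussian vector $Y'$ satisfies $\||Y'|\|_s\le\|\zeta\|_s(\mathbb E|Y'|^2)^{1/2}$ for $s\ge2$, by Minkowski's inequality. Also $\mathbb E|\zeta|^s\le\sqrt{s!}$ for integers $s\ge1$, by induction from $\mathbb E|\zeta|^{s+2}=(s+1)\mathbb E|\zeta|^s$. Hölder's inequality then gives $\mathbb E|Y|\sigma_Y^l\le bt^{l/2}\sqrt{(l+1)!}$. So the expectation of the right side of (6) is at most

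$$b\sum_{l\ge2}\frac{(pt)^{l/2}}{\sqrt{l+1}}\le\frac2{\sqrt3}bpt.$$

These bounds also justify taking expectations term by term. The first two moments of $D$ and $Y$ agree, so $f_1-f_0=-\operatorname{div}(\mathbb E\mathbf v_D-\mathbb E\mathbf v_Y)$. By (T5),

$$\mathcal W_p(f_0,f_1)\le e^{1/16}\Big(\frac{\sqrt2}3+\frac2{\sqrt3}\Big)bpt\le2bp\log\frac{\det(\Sigma+C)}{\det\Sigma}.$$

The last step applies $x\le\frac98\log(1+x)$, valid on $[0,\frac18]$, to the eigenvalues of $\Sigma^{-1}C$.

**Telescoping.** Add an independent $\mathcal N(0,4pb^2I)$ vector to $\sum D_i$. Swap the summands in turn, absorbing each new Gaussian into $\Sigma$. Convolution does not increase $\mathcal W_p$, so the total cost telescopes to $2bp\log\det(I+V/(4pb^2))$. Adding the extra Gaussian and removing it at the end each cost at most $2b\sqrt p\cdot\sqrt{kp}$. ∎

### A.3 Proof of Theorem 1

Define the independent centered vectors

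$$D_i=\frac{\phi_a(U_i)-h(W_i)+\mathbb Eh}n\quad(i\le n),\qquad D_{n+i}=\frac{h(W_i^u)-\mathbb Eh}N\quad(i\le N).$$

They are bounded by $b=B/n+2\|h\|_\infty/(n\wedge N)$. Their sum $S$ has covariance

$$V=\tfrac1n\operatorname{Cov}(\phi_a-h)+\tfrac1N\operatorname{Cov}(h),\qquad\operatorname{tr}V\le2nb^2.$$

If $b=0$, Steps 2 and 3 below are trivial.

**Step 1: linearization.** Since $L\ge2$, we have $\epsilon\ge1/n$. By (T1), the conclusions of Lemma 1 hold except with probability $2ke^{-L}$. In particular,

$$|\hat\theta-\theta-S|\le\hat q+\hat e\sqrt{kL/n}.\tag{7}$$

**Step 2: coupling.** Apply Lemma 2 with $p=L$, and realize an optimal coupling as $(S,V^{1/2}G)$. By Markov's inequality, except with probability $e^{-L}$,

$$|S-V^{1/2}G|\le2eLb\{2\sqrt k+k\log(1+n/4)\}\le kLb(13+6\log n).\tag{8}$$

**Step 3: the square root of the covariance.** Let $\tilde V=\sum D_iD_i^\top$, $V_+=V+Lb^2I$ and $\tilde V_+=\tilde V+Lb^2I$. Take unit eigenvectors $u$ of $V_+$ and $\tilde u$ of $\tilde V_+$, with eigenvalues $\lambda$ and $\tilde\lambda$. Then

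$$u^\top(\tilde V_+^{1/2}-V_+^{1/2})\tilde u=\frac{u^\top(\tilde V-V)\tilde u}{\sqrt\lambda+\sqrt{\tilde\lambda}}.$$

Summing squares over the two eigenbases gives $\|\tilde V_+^{1/2}-V_+^{1/2}\|_F\le\|V_+^{-1/2}(\tilde V-V)\|_F$.

The matrices $V_+^{-1/2}D_iD_i^\top$ have Frobenius norm at most $b/\sqrt L$. Their second moments sum to at most $b^2\operatorname{tr}(V_+^{-1}V)\le kb^2$. After centering, (T2) gives

$$\|V_+^{-1/2}(\tilde V-V)\|_F\le b\sqrt{2kL}+\tfrac43b\sqrt L,$$

except with probability $2e^{-L}$. Both $V_+^{1/2}-V^{1/2}$ and $\tilde V_+^{1/2}-\tilde V^{1/2}$ lie between $0$ and $b\sqrt L\,I$. Therefore

$$\|\tilde V^{1/2}-V^{1/2}\|\le(\sqrt2+\tfrac73)\,b\sqrt{kL}.$$

**Step 4: passing to observable quantities.** Let $\mathbf D$ have rows $D_i$, so that $\tilde V=\mathbf D^\top\mathbf D$. Obtain $\mathbf D^c$ by centering the rows within each of the two samples. By (T2), except with probability $4e^{-L}$,

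$$\|\mathbf D-\mathbf D^c\|_F^2=\frac1n\Big|\sum_{i\le n}D_i\Big|^2+\frac1N\Big|\sum_{i>n}D_i\Big|^2\le4Lb^2.$$

Replace $\phi_a(U_i)-\bar\phi_a$ by $\hat\phi_i$ in $\mathbf D^c$, and call the result $\hat{\mathbf D}$. Since $\sum\hat\phi_i=0$, we have $\hat V=\hat{\mathbf D}^\top\hat{\mathbf D}$. Lemma 1 gives $\|\hat{\mathbf D}-\mathbf D^c\|_F\le\hat e/\sqrt n$. By (T3) and Step 3,

$$\|\hat V^{1/2}-V^{1/2}\|\le\hat e\sqrt{2/n}+(3\sqrt2+\tfrac73)\,b\sqrt{kL}\le\hat\Delta.\tag{9}$$

**Step 5: assembling the bounds.** Gaussian concentration gives $|G|\le\sqrt k+\sqrt{2L}\le\frac3{\sqrt2}\sqrt{kL}$, except with probability $e^{-L}$. Multiplying by the middle expression in (9),

$$|(\hat V^{1/2}-V^{1/2})G|\le3\hat e\sqrt{kL/n}+14kLb.$$

Add this to (7) and (8), and use $B\le\hat B$. The sum is at most $\hat\Delta$. The failure probabilities total $(2k+8)e^{-L}$. ∎

### A.4 Selecting $h$

We need two properties of $\omega$. Directly from the definition,

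$$\omega(F',\epsilon)\le\omega(F,\epsilon+\|F'-F\|_\infty).\tag{10}$$

Also, for small $\epsilon$ the integrand of $\omega(F,\epsilon)$ is bounded and vanishes off a fixed bounded interval. So $\omega(F,\epsilon)=O(1)$ as $\epsilon\to0$. Under (R1), dominated convergence gives $\omega(F,\epsilon)\to0$.

**Lemma 3.** *There is a random variable $T_m\ge0$ with $\mathbb ET_m\le8/\sqrt m$ such that*

$$\|\hat\mu-\mu\|_{L^2(P)}^2\le\mathcal A(m)+4\|\hat\phi-\phi\|_m^2+\big(\max_i|\hat\phi_i|+\|\phi\|_\infty\big)^2T_m.$$

*Moreover, $\mathcal A(m)\to0$ for every $P$.*

*Proof.* There are at most $\sqrt m$ cubes. For a cube $I$, let $p_I$ be its probability, $m_I$ its count and $\mu_I=\mathbb E[\phi\mid W\in I]$. Let $\tilde\mu_I$ be the pilot average of $\phi(Z_i)$ on $I$. By Pythagoras, the left side equals $\mathcal A(m)+\sum_Ip_I|\hat\mu_I-\mu_I|^2$.

Call $I$ sparse if $m_I<mp_I/2$. By Chebyshev's inequality this has probability at most $4/(mp_I)$. The total mass of sparse cubes thus has expectation at most $4/\sqrt m$. On these cubes, bound $|\hat\mu_I-\mu_I|$ by $\max_i|\hat\phi_i|+\|\phi\|_\infty$.

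On the other cubes $p_I\le2m_I/m$. By Jensen's inequality they contribute at most

$$4\|\hat\phi-\phi\|_m^2+4\sum_{I:m_I>0}\frac{m_I}m|\tilde\mu_I-\mu_I|^2.$$

Conditioning on the counts shows that the last term has expectation at most $4\|\phi\|_\infty^2/\sqrt m$. This proves the inequality.

Finally, cube-wise averaging is an $L^2(P)$ contraction, and it converges to the identity on continuous functions. These are dense, so $\mathcal A(m)\to0$. ∎

**Proof of Theorem 2.** Part (a) is Corollary 1 applied conditionally on the pilot, since $L\ge L_0>2$ gives $\delta\le\alpha/2$.

For the limits, write $n$ for the size of the second sample. This changes no limit because $m/n\to0$. Eventually $L\le\log m\le\log n$.

*The terms involving $\omega$.* Put $\omega_0=\omega(F_m,\eta)$. With probability tending to one, $\|F_m-F\|_\infty\le\eta$ and $\|F_n-F_m\|_\infty+\epsilon\le\eta$. Then (10) gives

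$$\omega(F_n,\epsilon)\le\omega_0\le\omega(F,2\eta).$$

By the choice of $L$,

$$\sqrt L\,\omega(F_n,\epsilon)\le\max\{\sqrt{L_0}\,\omega_0,\sqrt{\omega_0}\}.$$

This is always $O_p(1)$. Under (R1) it is $o_p(1)$, and in addition $L\to\infty$ and $\delta\to0$ in probability.

*The atoms.* Assume (R2), with Hölder exponent $\kappa\in(0,1]$. For $u,u'$ within a small distance $s$ of $\beta_j$,

$$F^{-1}(u')-F^{-1}(u)=a_j^*(u'-u)+O(s^{1+\kappa}).\tag{11}$$

We have $F_m^{-1}=F^{-1}\circ\Gamma_m^{-1}$ and $\sup_p|\Gamma_m^{-1}(p)-p|=O_p(m^{-1/2})$. Hence $a_j-a_j^*=O_p(m^{-\kappa/4})$. In particular $A=O_p(1)$ and $A\sqrt{2\epsilon L}=o_p(1)$.

Put $\bar\epsilon=\sqrt{\log n/n}\ge\epsilon$. Represent $U_{(l)}=E_l/E_{n+1}$, where the $E_l$ are partial sums of i.i.d. standard exponentials. Kolmogorov's maximal inequality and $E_{n+1}=n+O_p(\sqrt n)$ give

$$\max_{|l-s_j|\le n\bar\epsilon+2}\Big|U_{(l)}-U_{(s_j)}-\frac{l-s_j}n\Big|=O_p\big(\sqrt{\bar\epsilon/n}\big).$$

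All these $U_{(l)}$ are within $O_p(\bar\epsilon)$ of $\beta_j$. By (11),

$$\hat q=O_p\Big(m^{-\kappa/4}\sqrt{\log m/n}+\sqrt{\bar\epsilon/n}+\bar\epsilon^{1+\kappa}+1/n\Big)=o_p(n^{-1/2}).$$

*The range term.* In both (b) and (c), the bounds on $\omega$ and the argument for (4) show that $\hat B$ and $\max_i|\hat\phi_i|$ are $O_p(1)$. The same holds for the pilot influence values, and hence for $\|h\|_\infty$. The last term of (2) is therefore $O_p(\log^2n/n)$, and $\hat V=O_p(1/n)$. This proves (b), and shows that $\sqrt n\hat\Delta\to0$ in (c).

*The covariance.* Lemma 1 is deterministic, so it applies to the pilot with its own slopes and with $\eta$ in place of $\epsilon$. Combined with $\|\phi_a-\phi_{a^*}\|_\infty\to0$ and the law of large numbers, it gives $\|\hat\phi-\phi\|_m\to0$. Lemma 3 then gives $h\to\mu/(1+r)$ in $L^2(P)$, in probability. By (3), $nV\to V_*(r)$. By (9), $n\hat V\to V_*(r)$.

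Finally, (7) gives $\sqrt n(\hat\theta-\theta-S)\to0$. The summands of $\sqrt nS$ are uniformly $O_p(n^{-1/2})$. Lindeberg's theorem, applied conditionally on the pilot, gives the normal limit. ∎

**Proof of Corollary 2.** Clipping at $\pm c$ changes the target by at most

$$\|\psi_0\|_\infty\mathbb E(|Z|-c)_+\le K\|\psi_0\|_\infty c^{1-\nu}.$$

For $c=n^{1/\nu}$ this is the term added to $\hat\Delta$, and it is $o(n^{-1/2})$. This proves (a).

Since $\psi_0$ is constant near both endpoints, the integrands of all the $\omega$ terms vanish off a fixed bounded interval, with probability tending to one. Their analysis is thus unchanged. The last term of (2) is $O_p((n^{1/\nu}+m^{1/8})\log^2n/n)=o_p(n^{-1/2})$.

The function $\phi^{(c)}$ associated with the clipped law is bounded by $O(c)$ and satisfies

$$|\phi-\phi^{(c)}|\le\|\psi_0\|_\infty\{(|Z|-c)_++\mathbb E(|Z|-c)_+\}.$$

So $\phi^{(c)}\to\phi$ in $L^2(P)$. Apply Lemma 3 to $\phi^{(c)}$ with $c=m^{1/8}$. Its first term tends to zero, and its last term is $O_p(m^{-1/4})$. By Lemma 1, its middle term is always $O_p(1)$, and is $o_p(1)$ under (R1).

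Part (c) now follows as before. For (b), Lemma 1 with $\eta$ in place of $\epsilon$ gives $\|\hat\phi\|_n=O_p(1)$. Together with $\|h\|_{L^2(P)}=O_p(1)$, this gives $\hat V=O_p(1/n)$. ∎

### A.5 Proof of Theorem 3

Write $V_*=V_*(r)$, and let $\gamma$ be the density of $T\sim\mathcal N(0,V_*)$.

**A local submodel.** The score $g=V_*^{-1}\{\phi-\mu/(1+r)\}$ is bounded and centered, and $\mathbb E[\phi g^\top]=I$. Tilt the law of $(U,W)$ by the factor $1+t^\top g/\sqrt n$, keeping $Z=F^{-1}(U)$ in each coordinate. Call the result $P_t$.

Under $P_t$, a coordinate of $U$ has CDF $\Gamma^t(p)=p+n^{-1/2}t^\top\mathbb E[g\mathbf 1\{U\le p\}]$. The corresponding metric has CDF $\Gamma^t\circ F$ and quantile function $F^{-1}\circ(\Gamma^t)^{-1}$. By (5), (R1) and (11),

$$\vartheta_n(t):=\sqrt n\{\theta(P_t)-\theta\}\longrightarrow\mathbb E[\phi g^\top]t=t$$

uniformly on compact sets. For large $n$, $\vartheta_n$ is continuous on each such set.

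Fix $y\in\mathbb R^k$. Apply Brouwer's theorem to $t\mapsto y+t-\vartheta_n(t)$ on $y+\mathbb B$. For large $n$ it yields $t_n$ with $\vartheta_n(t_n)=y$, and $t_n\to y$.

**The likelihood ratio.** The unlabeled points have score $\mathbb E[g\mid W]=\frac r{1+r}V_*^{-1}\mu$, which vanishes when $r=0$. Let $T_n$ be $n^{-1/2}V_*$ times the sum of all labeled and unlabeled scores. By (3) with $h=\mu/(1+r)$, we have $T_n\to_DT$ under $P$.

A second-order expansion of the logarithm shows that the likelihood ratio of the whole sample at $t_n$ is

$$\Lambda_n=\gamma(T_n-y)/\gamma(T_n)+o_p(1).$$

The scores are bounded, so $\mathbb E\Lambda_n^2=O(1)$ and $\Lambda_n$ is uniformly integrable.

**Averaging over $y$.** Let $\mathcal R_n=\sqrt n(\mathcal C_n'-\theta)$. For $R>0$, let

$$\mathcal E_n=\{|T_n|\le R+\sqrt R,\ \operatorname{vol}(\mathcal R_n)\le v\}.$$

Coverage under $P_{t_n}$ says that $\mathbb E[\Lambda_n\mathbf 1\{y\in\mathcal R_n\}]\ge1-\alpha$. Also $\mathbb E[\Lambda_n\mathbf 1_{\mathcal E_n^c}]\to\mathbb P(|y+T|>R+\sqrt R)$. Hence, for $|y|\le R$,

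$$\liminf_n\mathbb E\Big[\mathbf 1_{\mathcal E_n}\mathbf 1\{y\in\mathcal R_n\}\frac{\gamma(T_n-y)}{\gamma(T_n)}\Big]\ge1-\alpha-\mathbb P(|T|>\sqrt R).$$

Let $c(v)$ be the largest $\gamma$-mass of a set of volume $v$. It is attained by a level set of $\gamma$, which is a multiple of $V_*^{1/2}\mathbb B$. Integrate over $|y|\le R$, using Fatou's lemma and Fubini's theorem:

$$\{1-\alpha-\mathbb P(|T|>\sqrt R)\}R^k\operatorname{vol}(\mathbb B)\le c(v)\lim_n\mathbb E\frac{\mathbf 1\{|T_n|\le R+\sqrt R\}}{\gamma(T_n)}=c(v)(R+\sqrt R)^k\operatorname{vol}(\mathbb B).$$

Letting $R\to\infty$ gives $c(v)\ge1-\alpha$, that is, $v\ge v_*$. ∎

### A.6 Omitted Details of the Extension

**Proof of Theorem 4.**

*Coverage.* Apply Theorem 1 to block $j$, conditionally on the earlier blocks and on $G_1,\dots,G_{j-1}$. Draw $G_j$ using fresh randomness. The optimal coupling can be chosen measurably in the past (Villani, 2009, Corollary 5.22).

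Each $G_j$ is standard Gaussian given the past. Thus the $G_j$ are independent, and $G=\sum w_jG_j\sim\mathcal N(0,I_k)$. Except with probability $J\delta=\alpha/(2\sqrt n)$, every block satisfies (9) and

$$\hat\theta_j-\theta=\hat V_j^{1/2}G_j+\varrho_j,\qquad|\varrho_j|\le\hat\Delta_j.$$

When all the $\hat V_j$ are invertible, this gives $\hat\theta^+-\theta=\hat SG+\sum_j\hat S\Omega_j\varrho_j$. Coverage follows by a union bound.

*Width.* Since $\pi_j\ge\frac12n^{-1/2}$, the block sizes satisfy $n_j=\pi_jn(1+O(n^{-1/2}))$ and $N_j=\pi_jN(1+O(n^{-1/2}))$. The training set for block $j$ has size of order $n_j$. All constants below are uniform in $j$.

Let $\mathcal E$ be the event that (9) holds in every block, and that each labeled block and training set, of size $s$ say, satisfies $\sup_p|\Gamma_s(p)-p|\le\sqrt{\log n/s}$. By (T1), $\mathbb P(\mathcal E)\to1$.

On $\mathcal E$, (10) and $\omega(F,\epsilon)=O(\epsilon)$ show that $\hat B_j$ and $\|h_j\|_\infty$ are $O(1)$, and that $\hat e_j=O(\sqrt{\log n/n_j})$. Hence

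$$\hat\Delta_j=O(\log^2n/n_j).\tag{12}$$

On $\mathcal E$ the training mean of $\phi$, which equals $\int\psi_0(F)(F-F_s)$, is also $O(\sqrt{\log n/n_j})$. Lemma 1 then gives $\|\hat\phi-\phi\|_s^2=O(\log n/n_j)$ on the training set. Put

$$x_j=\|\hat\mu_j-\mu\|^2_{L^2(P)}+\log^2n/\sqrt{n_j}.$$

By Lemma 3, $\mathbb E[x_j\mathbf 1_{\mathcal E}]=O(\log^2n/\sqrt{n_j})$. Summing geometric series,

$$\max_jx_j=o_p(1),\qquad\sum_j\pi_jx_j=O_p(\log^2n/\sqrt n).$$

Let $V_j$ be the covariance $V$ of Section A.3 for block $j$. Identity (3) with $r=n/N$ gives $\pi_jnV_j=V_*(n/N)+O(x_j)$. The matrix square root and inverse are Lipschitz near $V_*(r)\succ0$. So by (9) and (12), with probability tending to one,

$$\Omega_j=w_j\sqrt{\pi_jn}\,\{V_*(n/N)^{-1/2}+O(x_j)\}\quad\text{for all }j.$$

We have $w_j\sqrt{\pi_j}=O(\pi_j)$ and $\sum_jw_j\sqrt{\pi_j}=(1-2^{-J})^{1/2}=1-O(n^{-1/2})$. Therefore

$$\hat S=\{V_*(n/N)/n\}^{1/2}+O_p(\log^2n/n),$$

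and $\|\hat S\Omega_j\|=O(\pi_j)$ for all $j$ with probability tending to one. By (12),

$$\sum_j\|\hat S\Omega_j\|\hat\Delta_j=O_p(J\log^2n/n)=O_p(\log^3n/n).$$

Finally, $\chi_{\alpha-\alpha/(2\sqrt n)}=\chi_\alpha+O(n^{-1/2})$. These three estimates give the claim. ∎

**Proof of Proposition 1.** Obtain $P'$ from $P$ by replacing $Z$ with $z$ with probability $\tau/n$, independently of $(Z,W)$. The law of $W$ is unchanged, so the two data distributions are within total variation distance $\tau$.

We have $\theta=\int_0^z\min\{1,(1-F(x))/(1-\beta)\}\,dx$. Passing to $P'$ does not decrease the integrand anywhere, and raises it by $\tau/(n(1-\beta))$ on $[z_0,z)$. Hence $\theta(P')-\theta(P)\ge\tau(z-z_0)/(n(1-\beta))$.

Under $P$, a valid interval misses $\theta(P)$ with probability at most $\alpha$, and misses $\theta(P')$ with probability at most $\alpha+\tau$. Otherwise it contains both. ∎
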